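# The Price of a Large Penalty: Tight Bounds for Lazy Augmented-Lagrangian Methods in Nonconvex–Concave Minimax Problems with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching lower and upper complexity bounds are proved for augmented-Lagrangian methods on smooth nonconvex–concave minimax problems with coupled inequality constraints. We consider *lazy* methods, which use a constraint only once it has been violated. They must return an $\varepsilon$-KKT triple whose multiplier has the form $[\lambda+\gamma c]_+$ with $\lambda\ge0$ and $\gamma\ge\Gamma$. The problems satisfy an extended Mangasarian–Fromovitz condition, their constants are bounded in Euclidean norm, and the numbers of variables and constraints are unrestricted. For small $\varepsilon$, $1\le\Gamma\le1/\varepsilon$ and strong-concavity modulus $\sigma\in[0,1]$, the optimal oracle complexity is
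$$\Theta\big(\Gamma^{3/2}\max\{\sigma,\varepsilon\}^{-1/2}\varepsilon^{-2}\big),$$
even with randomization. On this class, the $\mathcal O(\varepsilon^{-7/2})$ and $\mathcal O(\varepsilon^{-4})$ bounds of the ALDER method therefore cannot be improved by any tuning whose multiplier stepsizes sum to at most one. Nor can they be improved by any other lazy method that keeps a penalty of order $1/\varepsilon$ in its output multiplier.

## 1 Introduction

We study the minimax problem
$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\ c(x,y)\le0} f(x,y).\tag{P}$$
The sets $\mathcal X,\mathcal Y$ are compact and convex, and $f$ and $c=(c_1,\dots,c_p)$ are smooth. In the variable $y$, the function $f$ is concave and every $c_i$ is convex.

Without the constraints $c\le0$, the first-order complexity of (P) is well understood. The order $\sqrt\kappa\,\varepsilon^{-2}$ is optimal under strong concavity, where $\kappa$ is the condition number [7, 9, 10]. Under concavity, the optimal order for game stationarity is $\varepsilon^{-5/2}$. Pan, Zheng and Li [8] proved this for deterministic methods, and Zhang, Xu and So [7] attained the rate with a single loop. Examples showing that the analyses of particular descent–ascent schemes are tight appear in [13].

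With coupled constraints, Tsaknakis, Hong and Zhang [4] developed duality for the linear case. Hu et al. [5] gave a minimization reformulation, and Cao et al. [6] studied a stochastic penalty scheme. The FAL methods of Lu and Mei find an $\varepsilon$-KKT point in $\mathcal O(\varepsilon^{-7/2}\log(1/\varepsilon))$ evaluations under strong concavity [3] and $\mathcal O(\varepsilon^{-4}\log(1/\varepsilon))$ under concavity [2]. The ALDER method of Zhang, Zhang, Xu and Dai [1] removes both logarithms.

FAL and ALDER both return a multiplier $[\lambda+\gamma c(x,y)]_+$ with $\gamma$ of order $1/\varepsilon$. Their analyses treat the augmented Lagrangian as a general $\mathcal O(\gamma)$-smooth function, which costs a factor $\gamma^{3/2}$. This looks wasteful, since all the large curvature comes from one structured term. The uncoupled lower bounds do not explain the factor either, because they would require the objective itself to have curvature $\gamma$. We show that it is nevertheless unavoidable for lazy methods. Table 1 compares the bounds.

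**Table 1.** Evaluations needed for an $\varepsilon$-KKT triple with an augmented-Lagrangian multiplier. The last three rows concern the dimension-free class of Assumption 2.

| Method | Penalty | Strongly concave | Concave |
|---|---|---|---|
| FAL [2, 3] | grows to $1/\varepsilon$ | $\mathcal O(\varepsilon^{-7/2}\log\frac1\varepsilon)$ | $\mathcal O(\varepsilon^{-4}\log\frac1\varepsilon)$ |
| ALDER [1] | order $1/\varepsilon$ | $\mathcal O(\varepsilon^{-7/2})$ | $\mathcal O(\varepsilon^{-4})$ |
| **ALDER, any tuning with $\sum_t\theta_t\le1$** | any | $\Omega(\varepsilon^{-7/2})$ | $\Omega(\varepsilon^{-4})$ |
| **Best lazy method** | at least $1/\varepsilon$ | $\Theta(\varepsilon^{-7/2})$ | $\Theta(\varepsilon^{-4})$ |
| **Best lazy method** | at least $\Gamma\in[1,1/\varepsilon]$ | $\Theta(\Gamma^{3/2}\varepsilon^{-2})$ | $\Theta(\Gamma^{3/2}\varepsilon^{-5/2})$ |

**Contributions.** Write $\rho:=\max\{\sigma,\varepsilon\}$, where $\sigma\in[0,1]$ is the strong-concavity modulus. Let $1\le\Gamma\le1/\varepsilon$.

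- Every randomized lazy method needs $\Omega(\Gamma^{3/2}\rho^{-1/2}\varepsilon^{-2})$ oracle calls to return an $\varepsilon$-KKT triple with penalty at least $\Gamma$ (Theorem 9). Its steps, memory and multiplier estimates are arbitrary.
- The bound is attained up to a constant factor (Theorem 10). For this we treat the multiplier as a minimization variable, as in [4, 5], and apply the method of [7].
- Both rates of ALDER are sharp for every tuning that obeys its summability condition (Theorem 11).

The lower bounds have three restrictions. First, they concern the returned triple, as do the theorems of [1]; the same $(x,y)$ might be certified sooner by a multiplier of another form. Second, they do not cover methods that exploit the values or gradients of constraints that have never been violated. Third, the numbers of variables and constraints grow polynomially in $1/\varepsilon$, so we make no claim for fixed $p$.

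The construction follows the zero-chain approach, with random hiding behind thresholds, of Carmon et al. [11]. Inserting inner chains into an outer chain comes from [9, 10]. Chains of difference constraints were used in [12, 14], and weighted inner chains in [8]. We add two devices. A curved block of $\mathcal X$ turns the form of the multiplier into a feasibility requirement of order $\varepsilon/\Gamma$. A system of gates then fits $\Omega(\Gamma\varepsilon^{-2})$ outer steps into a problem with bounded constants.

**Organization.** Section 2 defines lazy methods and builds the hard instance. Section 3 proves the complexity bounds. Section 4 gives conclusions.

**Notation.** Norms are Euclidean unless marked otherwise, and vector inequalities and $[\cdot]_+$ are componentwise. We write $N_{\mathcal C}$ for the normal cone of a convex set $\mathcal C$, $N^*_{\mathcal C}$ for its polar, $Jc=[J_xc\ J_yc]$ for the Jacobian, and $\Delta_N$ for the probability simplex in $\mathbb R^N$.

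## 2 Lazy Methods and a Hard Instance

For a penalty $\gamma>0$, put
$$\mathcal L_\gamma(x,y,\lambda):=f(x,y)-\frac{\|[\lambda+\gamma c(x,y)]_+\|^2-\|\lambda\|^2}{2\gamma}.$$
A constraint with $\lambda_i=0$ and $c_i(x,y)\le0$ contributes nothing to $\mathcal L_\gamma$ or its gradient. This suggests the following model.

**Definition 1 (lazy method).** The method is given $\mathcal X$, $\mathcal Y$, $p$, the problem constants and a feasible starting point. An oracle call at $(x,y)\in\mathcal X\times\mathcal Y$ returns $f$ and $\nabla f$ there. It also returns $i$, $c_i(x,y)$ and $\nabla c_i(x,y)$ for every $i$ such that $c_i>0$ at this or an earlier query. Computation between calls is unrestricted and may be randomized.

ALDER takes projected steps along gradients of $\mathcal L_\gamma(\cdot,\cdot,\lambda_t)$ plus known quadratics. It starts from $\lambda_0=0$ and, for stepsizes $0<\theta_t\le\gamma$, sets
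$$\widetilde\lambda_{t+1}=[\lambda_t+\gamma c(x_{t+1},y_{t+1})]_+,\qquad \lambda_{t+1}=\lambda_t+\frac{\theta_t}{\gamma}(\widetilde\lambda_{t+1}-\lambda_t).\tag{1}$$
It returns one of the triples $(x_{t+1},y_{t+1},\widetilde\lambda_{t+1})$. By induction, $\lambda_t$ is supported on constraints that have already been violated. Thus $T$ iterations of ALDER form a lazy method with $2T+1$ calls.

**Parameters.** Fix $K=1000$ and $\varepsilon_0=1/(4K^4)$. Let $0<\varepsilon\le\varepsilon_0$, $\sigma\in[0,1]$ and $\rho=\max\{\sigma,\varepsilon\}$. The instance is built for
$$K^2\le\Gamma\le\frac1{4K^2\varepsilon};\tag{2}$$
other values are handled by scaling in Theorem 9. Define
$$E=K\varepsilon,\qquad s=\frac{K^2E}{\Gamma},\qquad \eta=\sqrt{\varepsilon/\Gamma},\qquad \Lambda=\sqrt{\Gamma\varepsilon},\qquad \alpha=\varepsilon^3,$$
$$P=\Big\lfloor\frac1{K^2\varepsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac{\eta^2}{s^2}\Big\rfloor,\qquad d=\Big\lfloor\frac{\sqrt{\Gamma/\rho}}{K}\Big\rfloor,\qquad p=kP(d+1).$$
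By (2), the integers $P,k,d$ are positive, $d\le1/\varepsilon$, and
$$\Lambda\eta=\varepsilon,\qquad \Lambda=\Gamma\eta,\qquad s\le E,\qquad 2E\le\eta\le\sqrt\varepsilon\le\frac\Lambda K,\qquad \Lambda\le\frac1{2K}.\tag{3}$$
Since $\eta^2/s^2=\Gamma/(K^6\varepsilon)$, we also have
$$\frac{\Gamma^{3/2}}{4K^9\sqrt\rho\,\varepsilon^2}\le p\le\varepsilon^{-4}.\tag{4}$$

There are $kP$ *segments* $j$, grouped into $P$ *phases*. Phase $r$ consists of the segments $(r-1)k<j\le rk$. Put $s_j=2E$ for the last segment of each phase and $s_j=s$ otherwise. Then
$$\sum_{j\text{ in phase }r}s_j^2\le2\eta^2,\qquad \sum_j s_j^2\le 2K^{-4}.\tag{5}$$

**Variables.** Let $N=\lceil270p^2/\alpha^2\rceil$. Bold letters with subscripts are vectors in $\mathbb R^N$. The minimizing variable is $x=(\mathbf a,\mathbf z,\mathbf b,\xi)$, with blocks $\mathbf a_j$, $\mathbf z_r$ and $\mathbf b_{j,i}$ for $0\le i\le d$. The maximizing variable is $y=(\mathbf u,t,v,\tau)$, with blocks $\mathbf u_{j,i}$ for $1\le i\le d$, and with $t\in\mathbb R^p$, $v\in\mathbb R^{kP}$. The domains are
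$$\mathcal X=\Big\{\mathbf a_j\in s_j\Delta_N,\ \ \mathbf z_r\in\Delta_N,\ \ \tfrac\Gamma4\|\mathbf b\|^2\le\xi\le1\Big\},$$
$$\mathcal Y=\Big\{\|\mathbf u\|\le1,\ \ t,v\ge0,\ \ \|t\|\le2,\ \ \|v\|\le1,\ \ \Lambda\|t\|+E\|v\|_1\le\tau\le1\Big\}.$$

Order the pairs $(j,i)$, $0\le i\le d$, lexicographically and call them *layers* $1,\dots,p$.

- For $i<d$, layer $(j,i)$ owns $\mathbf b_{j,i}$ and $\mathbf u_{j,i+1}$.
- Layer $(j,d)$ owns $\mathbf b_{j,d}$ and $\mathbf a_j$. If $j=rk$, it also owns $\mathbf z_r$.

Each layer $\ell$ has a secret index $\pi_\ell\in\{1,\dots,N\}$. The plain letters $a_j,z_r,b_{j,i},u_{j,i}$ denote the *hidden entries*, that is, the entries of the corresponding blocks at the secret index of their layer.

**Functions.** Let $U(0)=0$ and $U'(w)=\min\{[w-E]_+,E\}$. Define the gates
$$\chi_r=\Big[1-9\Big(\sum_{q<r}(1-z_q)^2+[z_r-2E]_+^2\Big)\Big]_+^2,\qquad h_j=2s_j(1-\chi_r)\quad(j\text{ in phase }r).$$
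Let $\hat a_j=s$ for the first segment of a phase and $\hat a_j=a_{j-1}$ otherwise, so that $0\le\hat a_j\le s$. The objective is
$$f(x,y)=\xi-\tau-\sum_{r=1}^PU(z_r+a_{rk})-\frac\sigma2\|y\|^2.\tag{6}$$
There is one constraint for each layer:
$$\begin{aligned}
c_{j,0}&=\hat a_j-h_j-u_{j,1}/\sqrt d+b_{j,0}-t_{j,0}-\alpha,\\
c_{j,i}&=u_{j,i}-u_{j,i+1}+b_{j,i}-t_{j,i}-\alpha\qquad(0<i<d),\\
c_{j,d}&=u_{j,d}/\sqrt d+a_j-h_j-v_j+b_{j,d}-t_{j,d}-\alpha.
\end{aligned}\tag{7}$$

The instance is meant to work as follows. When $\chi_r=1$, the signal $\hat a_j=s$ travels through the $d+1$ constraints of segment $j$ and makes $v_j$ positive. The cost of $v_j$ produces a multiplier of size $E$, which pushes $a_j$ to its upper bound and signals the next segment. The last segment pushes $z_r$ to $1$, which closes phase $r$ and opens phase $r+1$. The slack $t$ supplies the constraint qualification. The block $\mathbf b$ cancels the violation that the penalty would otherwise tolerate.

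## 3 Complexity Analysis

We begin with the problem class and the output criterion.

**Assumption 2.** For $B\ge1$ and $\sigma\in[0,1]$, the class $\mathcal P(B,\sigma)$ consists of the problems (P), with any numbers of variables and constraints, that satisfy the following conditions.

- **(A1)** $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex, and $\|y\|\le B$ on $\mathcal Y$.
- **(A2)** $f$ is $C^1$ near $\mathcal X\times\mathcal Y$ and $\sigma$-strongly concave in $y$. On $\mathcal X\times\mathcal Y$, the gradient $\nabla f$ is $B$-Lipschitz, $\|\nabla f\|\le B$ and $\max f-\min f\le B$.
- **(A3)** $c$ is $C^1$ near $\mathcal X\times\mathcal Y$, and each $c_i$ is convex in $y$. On $\mathcal X\times\mathcal Y$, the Jacobian $Jc$ is $B$-Lipschitz, $\|c\|\le B$ and $\|Jc\|\le B$.
- **(A4)** There are $\delta,Z>0$ with $Z/\delta\le B$ such that the following holds. For every $(x,y)\in\mathcal X\times\mathcal Y$ and every unit vector $\omega\ge0$ supported on $\{i:c_i(x,y)>0\}$, some $w\in N^*_{\mathcal Y}(y)$ satisfies $\|w\|\le Z$ and $\langle\omega,J_yc(x,y)w\rangle\le-\delta$.

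These are the hypotheses of [1], with the constant in the extended MFCQ measured in Euclidean norm. The version in [1] asks for one direction that decreases every violated constraint at rate $\delta$. That version implies (A4) with the same constants, because $\|\omega\|_1\ge1$. Conversely, the minimax theorem shows that (A4) implies that version with $\delta/\sqrt p$. As in [1], the diameter of $\mathcal X$ is not among the constants.

**Definition 3.** Let $(x,y,\mu)\in\mathcal X\times\mathcal Y\times\mathbb R^p_+$ and $L=f-\langle\mu,c\rangle$. Following [1], the triple is *$\varepsilon$-KKT* if each of
$$\operatorname{dist}(0,\nabla_xL+N_{\mathcal X}(x)),\quad \operatorname{dist}(0,-\nabla_yL+N_{\mathcal Y}(y)),\quad \|[c]_+\|,\quad \sum_i\mu_i|c_i|$$
is at most $\varepsilon$ at $(x,y)$. It is *$\Gamma$-penalized* if $\mu\ge\Gamma c(x,y)$.

A triple is $\Gamma$-penalized exactly when $\mu=[\lambda+\gamma c(x,y)]_+$ for some $\lambda\ge0$ and $\gamma\ge\Gamma$. For the forward implication, take $\gamma=\Gamma$ and $\lambda=\mu-\Gamma c$. We will often use the following consequences of the two stationarity conditions:
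$$\langle\nabla_xL,x-x'\rangle\le\varepsilon\|x-x'\|,\qquad \langle\nabla_yL,y'-y\rangle\le\varepsilon\|y'-y\|\qquad(x'\in\mathcal X,\ y'\in\mathcal Y).\tag{8}$$

### 3.1 Auxiliary Results and the KKT Obstruction

The first lemma is a standard error bound, needed for the upper bound.

**Lemma 4.** *Under Assumption 2, for every $(x,y)\in\mathcal X\times\mathcal Y$ there is $\bar y\in\mathcal Y$ with $c(x,\bar y)\le0$ and $\|\bar y-y\|\le B\|[c(x,y)]_+\|$.*

*Proof.* For $0<\kappa<\delta/Z$, let $\bar y$ minimize $\|[c(x,\cdot)]_+\|+\kappa\|\cdot-y\|$ over $\mathcal Y$. Suppose that $\bar y$ is infeasible, and let $\omega$ be the normalized vector $[c(x,\bar y)]_+$. Optimality gives $\operatorname{dist}(0,J_yc^\top\omega+N_{\mathcal Y}(\bar y))\le\kappa$. Pairing with the direction in (A4) gives $\delta\le\kappa Z$, a contradiction. So $\bar y$ is feasible and $\kappa\|\bar y-y\|\le\|[c(x,y)]_+\|$. Let $\kappa\uparrow\delta/Z$ and use compactness. ∎

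The remaining lemmas concern the instance (6)–(7). We first check that it is admissible.

**Lemma 5.** *For every $\pi$, the instance belongs to $\mathcal P(B_0,\sigma)$ for an absolute constant $B_0$. It has a feasible point that does not depend on $\pi$. At any point, at most one gate $\chi_r$ is positive, and $\|\nabla\chi_r\|\le12$.*

*Proof.* Write $\chi_r=[1-9\psi_r]_+^2$. The gradient of $\psi_r$ is $2$-Lipschitz and has norm $2\sqrt{\psi_r}$, which is at most $2/3$ on the support of $\chi_r$. Hence $\|\nabla\chi_r\|\le12$, and $\nabla\chi_r$ is $108$-Lipschitz. On the support of $\chi_r$ we have $z_r\le1/3+2E$. On the support of any later gate we have $z_r\ge2/3$. The closed supports are therefore disjoint.

By disjointness and (5), the Jacobian of $(h_j)_j$ is bounded and Lipschitz with absolute constants. The rest of $c$ is affine, and its matrix has boundedly many nonzero entries in each row and column, each of modulus at most one. Moreover $\|\mathbf b\|\le2/K$ and $\alpha\sqrt p\le\varepsilon$, so (5) gives
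$$\|c(x,0)\|\le1.$$
Since $0\in\mathcal Y$ and $\operatorname{diam}\mathcal Y\le4$, conditions (A1) and (A3) follow.

The terms of the sum in (6) involve disjoint pairs of variables. The sum lies in $[0,2EP]\subset[0,1]$, and its gradient is $2$-Lipschitz with norm at most $E\sqrt{2P}\le1$. This gives (A2).

For (A4), take $y'=(0,2\omega,0,2\Lambda)\in\mathcal Y$. Since $c$ is affine in $y$ and $\langle\omega,c(x,y)\rangle\ge0$,
$$\langle\omega,J_yc\,(y'-y)\rangle\le\langle\omega,c(x,y')\rangle\le1-2.$$
Thus $\delta=1$ and $Z=4$ work.

Finally, take all $\mathbf a_j$ and $\mathbf z_r$ uniform, $t_{1,0}=s$, $\tau=\Lambda s$, and all other variables zero. Then $\chi_1=1$, all other gates vanish, and all hidden entries are at most $1/N\le\alpha/3$. This point is feasible. ∎

Call a segment *open* if the gate of its phase is positive, and *closed* otherwise. The next lemma shows that the multipliers are too small to activate the slack $t$.

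**Lemma 6.** *Let $(x,y,\mu)$ be an $\varepsilon$-KKT triple and put $\nu_j=\mu_{j,d}$. Then $\|\mu\|\le\Lambda/4$, $\xi<1$ and $t=0$. Moreover, $\nu_j\ge E-2\varepsilon$ whenever $v_j>0$.*

*Proof.* Since $c$ is affine in $y$,
$$\langle\nabla_yL,y\rangle=-\tau-\sigma\|y\|^2-\langle\mu,c(x,y)\rangle+\langle\mu,c(x,0)\rangle.$$
The interior entries of $c(x,0)-b$ in each segment are negative. Its two end entries are at most $s_j$ if segment $j$ is open and at most $-s$ if it is closed. Combining (5), (8), complementarity and $\operatorname{diam}\mathcal Y\le4$, we obtain for all $y'\in\mathcal Y$
$$\langle\nabla_yL,y'\rangle+\tau+\sigma\|y\|^2+s\sum_{j\text{ closed}}\nu_j\le\|\mu\|(\|\mathbf b\|+2\eta)+5\varepsilon.\tag{9}$$

*A first bound on $\mu$.* Replacing $(\mathbf b,\xi)$ by $(0,0)$ in (8) gives $\xi\le2(\|\mu\|+\varepsilon)\|\mathbf b\|$. Since $\xi\ge\Gamma\|\mathbf b\|^2/4$,
$$\|\mathbf b\|\le8(\|\mu\|+\varepsilon)/\Gamma.\tag{10}$$
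Let $w=2\|\mathbf b\|+4\eta+\sqrt\varepsilon\le1$. If $\mu\ne0$, use $y'=(0,w\mu/\|\mu\|,0,\Lambda w)$ in (9). For this choice,
$$\langle\nabla_yL,y'\rangle=w\|\mu\|-\Lambda w-\sigma\langle y,y'\rangle\ge w\|\mu\|-\Lambda w-\sigma\|y\|^2-w^2/2.$$
The right side of (9) is at most $w\|\mu\|/2+5\varepsilon$. Hence
$$\|\mu\|\le2\Lambda+w+10\varepsilon/w\le2\Lambda+2\|\mathbf b\|+15\sqrt\varepsilon.$$
By (2), (3) and (10), it follows that $\|\mu\|\le3\Lambda$, $\|\mathbf b\|\le32\eta$ and $\xi\le256\varepsilon<1$.

Let $g=\nabla_{\mathbf u}L$. Use $y'=(g/\|g\|,0,0,0)$ in (9), or $y'=0$ if $g=0$. This gives
$$\|g\|+\tau+\sigma\|y\|^2+s\sum_{j\text{ closed}}\nu_j\le110\varepsilon.\tag{11}$$

*The multipliers $\nu_j$.* By (11), $\tau<1$ and $\|v\|\le\tau/E<1$. We may therefore increase $(v_j,\tau)$ along $(1,E)$. If $v_j>0$, we may also move in the opposite direction. The derivative of $L$ along $(1,E)$ is $\nu_j-\sigma v_j-E(1+\sigma\tau)$, so (8) yields
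$$\nu_j\le2E+\sigma v_j\ \text{ for all }j,\qquad \nu_j\ge E-2\varepsilon\ \text{ if }v_j>0.$$
At most $k$ segments are open. Using (11), $E\varepsilon/s=\Lambda^2/K^2$ and $E\sqrt k\le\Lambda/K^2$, we find
$$\|\nu\|^2\le2E\Big(\frac{110\varepsilon}{s}+\sqrt k\,\|\nu\|\Big)+11\sqrt\varepsilon\,\|\nu\|\le220\frac{\Lambda^2}{K^2}+12\frac\Lambda K\|\nu\|.$$
Thus $\|\nu\|\le22\Lambda/K$.

*The other multipliers.* Put $e=g+\sigma\mathbf u$, and let $e_j\in\mathbb R^d$ collect its hidden entries in segment $j$. By (11), $\|e\|\le121\sqrt{\rho\varepsilon}$, so $d\|e\|\le121\Lambda/K$.

Define $\tilde\mu_{j,i}=\mu_{j,i}/\sqrt d$ for $i\in\{0,d\}$ and $\tilde\mu_{j,i}=\mu_{j,i}$ otherwise. Differentiating (7) gives $e_{j,i}=\tilde\mu_{j,i-1}-\tilde\mu_{j,i}$. Telescoping gives $\tilde\mu_{j,i}\le(\nu_j+d\|e_j\|)/\sqrt d$, and hence $\sum_i\mu_{j,i}^2\le3(\nu_j+d\|e_j\|)^2$. Therefore
$$\|\mu\|\le\sqrt3\,(\|\nu\|+d\|e\|)\le143\sqrt3\,\Lambda/K\le\Lambda/4.$$

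Finally, replacing $(t,\tau)$ by $(0,\tau-\Lambda\|t\|)$ in (8) gives $(\Lambda-\|\mu\|)\|t\|\le2\varepsilon\|t\|$. This forces $t=0$. ∎

The form of the multiplier is used only in the next lemma.

**Lemma 7.** *Every $\Gamma$-penalized $\varepsilon$-KKT triple has $z_P=1$.*

*Proof.* Since $\xi<1$, every normal vector to the $(\mathbf b,\xi)$ block of $\mathcal X$ has the form $m(\Gamma\mathbf b/2,-1)$ with $m\ge0$. We have $\partial_\xi L=1$ and $\partial_{b_{j,i}}L=-\mu_{j,i}$. Stationarity in $x$ therefore gives an $m$ with
$$|1-m|\le\varepsilon,\qquad\|m\Gamma b/2-\mu\|\le\varepsilon.$$
Because $1/2\le m\le2$ and $\mu\ge0$, this implies $\|[\mu/\Gamma-b]_+\|\le4\varepsilon/\Gamma$. The triple is $\Gamma$-penalized, so $c\le\mu/\Gamma$ and
$$\|[c(x,y)-b]_+\|\le4\varepsilon/\Gamma.\tag{12}$$

The function $L$ depends on each simplex block only through its hidden entry. Moving such a block to its hidden vertex covers a distance of at most $\sqrt2$ times the increase of that entry. By (8),
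$$a_j<s_j\ \Rightarrow\ -\partial_{a_j}L\le2\varepsilon,\qquad z_r<1\ \Rightarrow\ -\partial_{z_r}L\le2\varepsilon.\tag{13}$$

Suppose that $z_P<1$, and let $r$ be the first index with $z_r<1$. The gates of closed segments have zero gradient. By Lemmas 5 and 6 and (5), the contribution of the constraints to $\partial_{z_r}L$ has modulus at most
$$24\sum_{j\text{ open}}s_j(\mu_{j,0}+\mu_{j,d})\le48\eta\|\mu\|\le12\varepsilon.$$
Then (13) gives $U'(z_r+a_{rk})\le14\varepsilon<E$, so
$$z_r+a_{rk}<2E.\tag{14}$$
Since $z_q=1$ for $q<r$, we have $\chi_r=1$, and $h_j=0$ throughout phase $r$.

Let $j$ be a segment of phase $r$ with $\hat a_j=s$. Sum the entries of $c-b$ in this segment with weights $(1,d^{-1/2},\dots,d^{-1/2},1)$. These weights have norm at most $\sqrt3$ and sum at most $3\sqrt d$. The $u$ terms cancel and $t=0$, so (12) gives
$$s+a_j-v_j\le4\sqrt3\,\varepsilon/\Gamma+3\sqrt d\,\alpha\le8\varepsilon/\Gamma<s.$$
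Thus $v_j>0$. Lemma 6 then gives $-\partial_{a_j}L\ge\nu_j\ge E-2\varepsilon>2\varepsilon$, and (13) forces $a_j=s_j$.

The first segment of the phase has $\hat a_j=s$ by definition. Induction along the phase yields $a_{rk}=2E$, which contradicts (14). ∎

It remains to show that a lazy method discovers the layers one at a time.

**Lemma 8.** *Let $\pi_1,\dots,\pi_p$ be independent and uniform. A lazy method that is given the starting point of Lemma 5 and makes fewer than $p$ calls returns a point with $z_P=1$ with probability at most $1/10$.*

*Proof.* A point *touches* a layer if some hidden entry of that layer exceeds $\alpha/3$ in modulus. Suppose that no query so far, including the current one, touches a layer beyond $\ell\ge0$.

Consider a constraint numbered $\ell+2$ or higher. Outside its gate, it contains at most three hidden entries. They belong to its own layer or the preceding one, so their total contribution is at most $\alpha$. The terms $-h_j$, $-t_{j,i}$ and $-v_j$ are nonpositive. If the constraint is the first one of a phase $r\ge2$, it also contains the constant $s$. In that case $z_{r-1}$ lies in the preceding, untouched layer, so $\chi_r=0$ and $s-h_j<0$. Hence none of these constraints has been violated.

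For an untouched layer containing $z_r$, both $U(z_r+a_{rk})$ and $[z_r-2E]_+^2$ vanish near the query. The oracle answer is therefore determined by the queries and by $\pi_1,\dots,\pi_{\ell+1}$.

Fix the random seed and count the output as one further query. Let $A_q$ be the event that, for every $q'\le q$, query $q'$ touches no layer beyond $q'-1$. By the above and induction, query $q$ agrees on $A_{q-1}$ with an $\mathcal X\times\mathcal Y$-valued function of $\pi_1,\dots,\pi_{q-1}$.

A layer owns at most three blocks, each of norm at most one. So a fixed point touches it for at most $27/\alpha^2$ values of its secret index. Independence gives
$$\Pr(A_{q-1}\setminus A_q)\le\frac{27p}{N\alpha^2}.$$
Summing over at most $p$ queries bounds the total probability by $1/10$. Outside this event, the output does not touch layer $p$, so $z_P\le\alpha/3$. ∎

### 3.2 Nonconvex–(Strongly) Concave Complexity

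We now combine the lemmas. Recall that $\rho=\max\{\sigma,\varepsilon\}$.

**Theorem 9 (lower bound).** *There are absolute constants $B_1$ and $c_1>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\sigma\in[0,1]$ and $1\le\Gamma\le1/\varepsilon$. Consider a randomized lazy method that makes fewer than*
$$\frac{c_1\Gamma^{3/2}}{\sqrt\rho\,\varepsilon^2}$$
*calls. On some problem in $\mathcal P(B_1,\sigma)$, with some feasible starting point, it returns a $\Gamma$-penalized $\varepsilon$-KKT triple with probability at most $1/10$.*

*Proof.* Put $\Gamma'=\min\{K^2\Gamma,\,1/(4K^2\varepsilon)\}$. Then $\Gamma'$ satisfies (2) and $\Gamma'\ge\Gamma/(4K^2)$. Build $(f,c)$ with $\Gamma'$ and present the problem $(f,Kc)$ to the method. By Lemma 5, it belongs to $\mathcal P(KB_0,\sigma)$.

If $(x,y,\mu)$ is a $\Gamma$-penalized $\varepsilon$-KKT triple of $(f,Kc)$, then $(x,y,K\mu)$ is a $\Gamma'$-penalized $\varepsilon$-KKT triple of $(f,c)$. Lemma 7 then gives $z_P=1$.

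With $c_1=1/(32K^{12})$, inequality (4) shows that the method makes fewer than $p$ calls. By Lemma 8, its success probability averaged over $\pi$ is at most $1/10$. Some fixed $\pi$ therefore has the stated property. ∎

For the upper bound we use the following result.

> **[7, Theorem 3.1(ii)–(iii)].** Let $F$ have an $\ell$-Lipschitz gradient on $\mathcal W\times\mathcal Y$ and be concave in $y$. Here $\mathcal W$ is closed and convex, and $\mathcal Y$ is compact and convex with diameter at most $D$. Suppose that $\max_yF(w_0,y)-\inf_w\max_yF(w,y)\le\Delta$. Then the warm-started projected extragradient method MC-EGM finds a point whose normal-cone residuals in $w$ and $y$ are at most $\varepsilon'$, using
> $$\mathcal O\Big(1+\sqrt{\ell/\rho'}\,\big(\log(2+\ell D^2/\Delta)+\ell\Delta/\varepsilon'^2\big)\Big)$$
> gradient evaluations. One may take $\rho'=\varepsilon'/D$ if $\varepsilon'\le\min\{2\ell D,2\Delta/D\}$, and $\rho'=\sigma$ if $F$ is $\sigma$-strongly concave in $y$ with $0<\sigma\le\ell$.

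**Theorem 10 (matching upper bound).** *Let $0<\varepsilon\le1$, $\sigma\in[0,1]$ and $1\le\Gamma\le1/\varepsilon$. A deterministic lazy method finds a $\Gamma$-penalized $\varepsilon$-KKT triple of every problem in $\mathcal P(B,\sigma)$ with $\mathcal O(\Gamma^{3/2}\rho^{-1/2}\varepsilon^{-2})$ calls. The implied constant depends only on $B$.*

*Proof.* Let $M=2B(B+1)$, $\mathcal M=\{\lambda\ge0:\|\lambda\|\le M\}$ and $\varepsilon'=\varepsilon/(4M+16)$. Apply MC-EGM with accuracy $\varepsilon'$, starting from $\lambda=0$, to
$$\min_{(x,\lambda)\in\mathcal X\times\mathcal M}\ \max_{y\in\mathcal Y}\ \mathcal L_\Gamma(x,y,\lambda).$$

*Complexity.* Put $\mu=[\lambda+\Gamma c]_+$ and $q=(\mu-\lambda)/\Gamma=\max\{c,-\lambda/\Gamma\}$. Then
$$\nabla_{x,y}\mathcal L_\Gamma=\nabla f-Jc^\top\mu,\qquad\nabla_\lambda\mathcal L_\Gamma=-q,$$
so the joint gradient is $\mathcal O(\Gamma)$-Lipschitz. The function $\mathcal L_\Gamma$ is $\sigma$-strongly concave in $y$. It is at most $f$ when $\lambda=0$. It is at least $f$ at feasible $y$, which exist for every $x$ by Lemma 4. We may thus take $\Delta=B$ and $D=2B$, and the quoted result gives the stated count.

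*Laziness.* MC-EGM updates its minimizing block by linear combinations and projections. Projection onto $\mathcal M$ preserves zero coordinates, and $q_i=\mu_i=0$ whenever $\lambda_i=0$ and $c_i\le0$. Hence a constraint plays no role until it has been violated.

*KKT residuals.* At the returned point, the triple $(x,y,\mu)$ is $\Gamma$-penalized and both stationarity residuals are at most $\varepsilon'$. Also $\operatorname{dist}(q,N_{\mathcal M}(\lambda))\le\varepsilon'$. Since $q_i\ge0$ whenever $\lambda_i=0$, there is $\zeta\ge0$ with $\|q-\zeta\lambda\|\le\varepsilon'$, and $\zeta=0$ unless $\|\lambda\|=M$.

We claim that $\|q\|\le4\varepsilon'$. This is clear if $\zeta=0$. Otherwise, the identities $\mu_ic_i=\mu_iq_i$ give
$$\langle\mu,c\rangle=\langle\lambda,q\rangle+\Gamma\|q\|^2\ge M(\|q\|-2\varepsilon').$$
Take $\bar y$ from Lemma 4. Convexity of $c$ in $y$, inequality (8) and $[c]_+=[q]_+$ give
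$$\langle\mu,c\rangle\le\langle J_yc^\top\mu,y-\bar y\rangle\le(B+1)\|y-\bar y\|\le\tfrac M2\|q\|.$$
These two inequalities prove the claim. Consequently $\|[c]_+\|\le4\varepsilon'\le\varepsilon$ and
$$\sum_i\mu_i|c_i|\le\|\mu\|\,\|q\|\le(M+4\Gamma\varepsilon')\,4\varepsilon'\le\varepsilon.\qquad∎$$

Finally, we show that summable multiplier stepsizes force a large penalty.

**Theorem 11 (both rates of ALDER are sharp).** *There are absolute constants $B_2$ and $c_2>0$ such that the following statements hold for $0<\varepsilon\le\varepsilon_0$ and $\sigma\in[0,1]$.*

*(i) Fix any parameters of ALDER with $0<\theta_t\le\gamma$ and $\sum_t\theta_t\le1$, and any number of iterations $1\le T\le c_2\rho^{-1/2}\varepsilon^{-7/2}$. On some problem in $\mathcal P(B_2,\sigma)$, with some feasible starting point, the returned triple is not $\varepsilon$-KKT.*

*(ii) For every $B$, some such parameters yield an $\varepsilon$-KKT triple on all of $\mathcal P(B,\sigma)$ with $T=\mathcal O(\rho^{-1/2}\varepsilon^{-7/2})$.*

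*Thus, for fixed $B\ge B_2$, the best such tuning has complexity $\Theta(\varepsilon^{-7/2})$ for fixed $\sigma>0$ and $\Theta(\varepsilon^{-4})$ for $\sigma=0$.*

*Proof.* (i) Take the instances of Theorem 9 with $\Gamma=1/\varepsilon$. Add a maximizing coordinate $\hat y\in[-1,1]$, initialized at $0$. Add the objective term $3\hat y-\sigma\hat y^2/2$ and the constraint $\hat y\le0$. The constants remain absolute. For (A4), normalize the weights of the original constraints in the proof of Lemma 5 and also move $\hat y$ to $-1$. The addition does not depend on $\pi$, so Lemma 8 still applies.

By (1), the multiplier estimate of the new constraint increases by at most $\theta_t$ in iteration $t$. It therefore never exceeds $1$.

Suppose that the output is $\varepsilon$-KKT, and let $\hat\mu$ be its multiplier for the new constraint. Then $\hat y\le\varepsilon<1$, so (8) gives $\hat\mu\ge3-2\varepsilon\ge2$. On the other hand, (1) gives $\hat\mu\le1+\gamma\varepsilon$. Hence $\gamma\ge1/\varepsilon$.

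Deleting the new coordinate now leaves a $(1/\varepsilon)$-penalized $\varepsilon$-KKT triple of the original instance. ALDER makes $2T+1\le3T$ calls. With $c_2=c_1/4$, the proof of Theorem 9 shows that it fails for some $\pi$.

(ii) This is [1, Theorems 16 and 17], once their constant is made independent of $p$. The quantities $p$, $\delta$ and $Z$ enter those bounds only through the estimate on the output multiplier in [1, Lemma 9]. The subsequent argument uses only the Euclidean norm of that multiplier.

Let $\mu=[\lambda+\gamma c]_+$, where $\|\lambda\|\le B$ by [1, Lemma 4]. As in [1, Lemma 9], suppose that the regularized $y$-residual is at most one, with regularization weight at most one. Split $\mu=\mu^++\mu^0$ according to whether $c_i>0$. Then $\|\mu^0\|\le\|\lambda\|\le B$. Pairing the residual with the direction given by (A4) for $\omega=\mu^+/\|\mu^+\|$ yields
$$\|\mu^+\|\le B(1+2B+B^2).$$
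Thus $B+B(1+B)^2$ can replace the constant $M_{\rm aug}$ of [1]. Use their strongly concave tuning when $\sigma\ge\varepsilon$ and their concave tuning otherwise. ∎

## 4 Conclusions

For lazy methods and $1\le\Gamma\le1/\varepsilon$, an $\varepsilon$-KKT triple with an augmented-Lagrangian multiplier of penalty $\Gamma$ costs $\Theta(\Gamma^{3/2}\max\{\sigma,\varepsilon\}^{-1/2}\varepsilon^{-2})$ oracle calls on the dimension-free class of Assumption 2. At $\Gamma=1/\varepsilon$, this equals the two rates of ALDER with no logarithmic gap. Within this model, a better primal scheme or multiplier update cannot lower either exponent while the output keeps that penalty. A constant penalty lowers both by $3/2$.

We have not determined the cost of a large penalty when the number of constraints is fixed, when the full Jacobian is exploited, or when a gradient mapping replaces the normal-cone residual.

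## References

1. H. Zhang, M. Zhang, Z. Xu and Y.-H. Dai. ALDER: A single-loop augmented-Lagrangian damped extragradient method for nonconvex–concave minimax problems with nonlinear coupled constraints. arXiv:2611.00691.
2. Z. Lu and S. Mei. A first-order augmented Lagrangian method for constrained minimax optimization. arXiv:2301.02060.
3. Z. Lu and S. Mei. A first-order method for nonconvex-strongly-concave constrained minimax optimization. arXiv:2512.22909.
4. I. Tsaknakis, M. Hong and S. Zhang. Minimax problems with coupled linear constraints: computational complexity, duality and solution methods. arXiv:2110.11210.
5. X. Hu, K.-C. Toh, S. Wang and N. Xiao. A minimization approach for minimax optimization with coupled constraints. arXiv:2408.17213.
6. Q. Cao, S. Zeng, J. Zhang and Y. Zhou. A single-loop penalty-based algorithm for stochastic minimax optimization with nonlinear coupled constraints. arXiv:2605.01246.
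7. M. Zhang, Z. Xu and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973.
8. S. Pan, T. Zheng and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.
9. H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
10. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
11. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
12. Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 2021.
13. J. Li, M. Nagarajan, S. Pan and N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185.
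14. W. Liu, Q. Lin and Y. Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: lower complexity bound and near-optimal methods. Preprint, 2023.
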